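# The Exact Sample Size Exponents of Learning from Anatomized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much larger an anatomized training set must be to replace an unprotected one. Anatomy publishes every value but hides the links between identifying and sensitive values inside groups of at least $l$ instances. We first derive an estimator that extracts more from a group than its join provides. We then construct distributions from which nothing further can be extracted. We show that 1) every Bayesian error estimate from $n$ unprotected instances can be reproduced from $O(l\,n^{2-1/l})$ anatomized instances, 2) every classifier trained on $n$ unprotected instances can be matched, up to twice its excess error plus $\epsilon$, from $\tilde O(l\,n\,\epsilon^{-(2l-2)/(2l-1)})$ anatomized instances, and 3) no grouping rule that respects the random worlds assumption improves either exponent.

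## I. Introduction

Anatomy was introduced by Xiao and Tao [3] to publish data under $l$-diversity [4] without altering any value. The instances are partitioned into groups, and the sensitive values of each group are listed apart from the other attributes.

Mancuhan and Clifton [1] train a nearest neighbor classifier on the join of the two published tables. From $N$ instances the join has $Nl$ rows. They derive a convergence rate for 1-NN with $Nl$ in place of $N$, and a reduced variance term for Bayesian error estimation. They also state that anatomized data approaches the performance of unprotected data when the training set is larger. Their rate concerns the classifier's own limiting error, so it does not say how much larger the set must be.

*We answer this question for all learners and estimators at once, in the worst case over distributions.* As in the theory of [1], the attributes are continuous and the test data is unprotected.

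The answer depends on $l$ through its exponent. Consider an event of probability $a$ that a wrongly linked row satisfies with probability $b\gg a$. Counting rows of the join detects the event from about $b/a^2$ groups. Alternatively, one can wait for an individual who satisfies the event under all $l$ possible links, which takes about $1/(ab^{l-1})$ groups. The two costs meet at $b=a^{1/l}$, where both equal $a^{-(2-1/l)}$. We prove that this trade-off governs the worst case. The contributions are as follows.

1. Replacing $n$ unprotected instances in Bayesian error estimation takes $\Theta(l\,n^{2-1/l})$ anatomized instances, with absolute constants (Theorem 1).
2. Replacing them in classification at accuracy $\epsilon$ takes $l\,n\,\epsilon^{-(2l-2)/(2l-1)}$ instances, up to a power of $\log(1/\epsilon)$ (Theorem 2). The lower bound already holds for 1-NN after a Euclidean feature map.
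3. Both upper bounds use a random assignment to groups. Both lower bounds hold for every random worlds grouping rule, including rules that inspect all the data.

Section II reviews earlier work and Section III gives the definitions. Section IV shows what can be extracted from groups, and Section V shows what cannot. Sections VI and VII apply these results to Bayesian error estimation and to classification.

## II. Related Work

Mancuhan and Clifton also analyzed support vector classifiers on anatomized data [2]. Xiao et al. studied publishers whose algorithm is known to the adversary [5]. Our random worlds condition is in the same spirit, and is a case of Heitjan and Rubin's coarsening at random [6].

A random anatomy group is a broken sample in the sense of DeGroot et al. [7]. Jiao et al. studied the detection of dependence in one broken sample [8]. Bi et al. estimated a parametric density from many broken samples, at rates that are uniform in the group size [9]. They assume known marginals and a bounded density ratio. Our Lemma 1 is a version of their concentration bound for unknown marginals.

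Van Rooyen and Williamson compared clean and corrupted data through unbiased loss estimates [10]. Busa-Fekete et al. gave nearly optimal bounds for the related problem of learning from label proportions [11]. Hopkins et al. convert arbitrary learners by enumerating completions of the data and validating the resulting classifiers [12]. This is the closest general method. Together with Lemma 1, it uses $O(l\,n\,\epsilon^{-2}\log l)$ anatomized instances, and we keep its validation step. The replacement argument in Lemma 3 adapts the tensorization of the less noisy order, as presented by Polyanskiy and Wu [13]. Our random thresholds follow Impagliazzo et al. [14].

These results do not convert an arbitrary Bayesian error estimator, whose output cannot be validated. To our knowledge, neither of our exponents has appeared before.

## III. Definitions and Notations

**Definition 1.** An *instance* is $W=(Z,S)$. Here $S\in[0,1]$ is the sensitive attribute, and $Z=(A_{id},Y)$ holds the identifying attributes $A_{id}\in[0,1]^d$, $d\ge1$, and the label $Y\in\{\pm1\}$. *Unprotected training data* $W^n$ consists of $n$ i.i.d. instances from a distribution $P$ with a density.

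**Definition 2.** Let $l\ge2$. A *grouping rule* is a measurable, possibly randomized map from $N$ instances to a partition of $\{1,\dots,N\}$ into groups of size at least $l$. The *release* consists of the partition, all the $Z_i$, and the sensitive values of each group in uniformly random order.

The sensitive values are almost surely distinct, so every group is $l$-diverse.

**Definition 3.** A grouping rule is a *random worlds rule* if the probability of choosing a partition is unchanged when sensitive values are permuted within its groups. *Random assignment* is the rule that ignores the data and forms groups of size $l$.

Definition 3 says that the choice of groups does not itself disclose the hidden links.

**Definition 4.** A *classifier* $h$ maps $X=(A_{id},S)$ to its probability of predicting $+1$. Let $h_P^*\in\{0,1\}$ be the Bayes classifier and $R^*$ its error, the *Bayesian error*. The *excess error* of $h$ is
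$$\mathcal E_P(h)=E\big[\,|E(Y\mid X)|\cdot|h(X)-h_P^*(X)|\,\big].\tag{1}$$
For a learner $\mathcal A$, we write $\mathcal E_P(\mathcal A)$ for the expected excess error of its output.

We write $Pf=\int f\,dP$, and $Q$ for the product of the laws of $Z$ and $S$. The *rows* of a group are all its pairs $(z_i,s_j)$. Under random assignment, a random row has law $P/l+(1-1/l)Q$. Logarithms are natural. The letters $C$ and $c$ denote large and small positive absolute constants, which may change between uses.

We prove the upper bounds with $P$ drawn from a finitely supported prior. This suffices for the following reason. Randomized rules with finitely many outputs form a weak-* compact convex set. All laws have densities, so each risk is affine and continuous on this set. (For a learner, the test point counts as part of the input.) By Sion's minimax theorem [15], a risk bound that can be met on average under every such prior is met by one rule for all $P$ simultaneously.

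## IV. Estimation from Anatomized Groups

This section uses random assignment, so the groups are i.i.d. We first give the estimator that counts rows.

**Lemma 1.** *For $|f|\le1$ there is a statistic $\xi f$ of two groups such that, for every $P$,*
$$E\,\xi f=Pf,\qquad E(\xi f)^2\le C(Pf^2+Qf^2),\qquad Ee^{t(\xi f-Pf)}\le e^{Ct^2}\quad(|t|\le c).$$

*Proof.* Let the true instances of the two groups be $(z_i,s_i)$ and $(z_i',s_i')$. Put
$$f_{ij}=f(z_i,s_j)-f(z_i,s_j')-f(z_i',s_j)+f(z_i',s_j'),$$
$$\xi f=\frac1{2l}\sum_{i,j}f_{ij}+\frac1{l^2}\sum_{i,j}f(z_i,s_j').$$
The sums do not depend on the hidden links. We have $Ef_{ii}=2(P-Q)f$, and $Ef_{ij}=0$ for $i\ne j$. Hence $E\xi f=Pf$.

The diagonal part of the first term, and the second term, are bounded by constants. Their second moments are at most $C(Pf^2+Qf^2)$.

Exchanging instance $i$ between the groups negates $f_{ij}$ and $f_{ji}$ for all $j\ne i$. The off-diagonal part therefore has the law of $(2l)^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_jf_{ij}$, with independent fair signs $\varepsilon_i$. Its second moment over the signs is at most $8$ and has mean at most $8Qf^2$. A quadratic polynomial in fair signs satisfies $\|\cdot\|_p\le(p-1)\|\cdot\|_2$ for $p\ge2$ [16, Theorem 9.21]. Thus $\|\xi f\|_p\le Cp$, which gives the exponential bound. ∎

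The term $Qf^2$ is the noise from wrong links. The next lemma replaces it by a quantity that does not depend on $f$ or $P$.

**Lemma 2.** *Let $0<\delta<1$ and $K=\lceil\delta^{-(1-1/l)}\rceil$. For $|f|\le1$ there is a statistic $T_f$ of $4K$ groups such that, for every $P$,*
$$ET_f=Pf,\qquad ET_f^2\le C_0(Pf^2+\delta),$$
*where $C_0\ge1$ is absolute.*

*Proof.* By treating positive and negative parts separately, we may assume $0\le f\le1$. Put $r=l-1$. Let $m$ be the largest positive integer with $\kappa:=\binom{rm}{r}\le K$. Since $m^r\le\binom{rm}r\le(em)^r$,
$$K^{1/r}/(2e)\le m\le K.\tag{2}$$

Take a pool of $rm$ i.i.d. sensitive values from $m$ groups. For given $z$ and $t$, let $\beta=\Pr(f(z,S)>t)$. Let $J$ count the values $s$ with $f(z,s)>t$ among the first $r(m-1)$ values of the pool. Define the weight
$$\omega(z,t)=\kappa\Big/\binom{J+r}{r}.$$
For $B\sim\mathrm{Bin}(rm,\beta)$, expanding the binomial coefficients gives
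$$\beta^r\Pr(J=j)\,\kappa\Big/\binom{j+r}r=\Pr(B=j+r).$$
We also have $1/\binom{j+r}r\le(r+1)/(j+r+1)$ and $\beta E[1/(B+1)]\le1/(rm+1)$. Therefore
$$\beta^rE\omega=\Pr(B\ge r),\qquad \beta^rE\omega^2\le\kappa,\qquad \beta^{2r}E\omega^2\le\beta^{r+1}E\omega^2\le\frac{2\kappa}m.\tag{3}$$

For a group independent of the pool, define
$$U=\frac1l\sum_i\int_0^1\omega(z_i,t)\,\mathbf 1\{\min_jf(z_i,s_j)>t\}\,dt.$$
The $i$th integral equals $\int_0^{f(W_i)}\omega I_t\,dt$, where $I_t$ indicates that $f(z_i,s)>t$ for all $r$ wrong values $s$. Given $W_i$, the variable $I_t$ has mean $\beta^r$ and is independent of the pool.

Let $\tau(z)$ be the $r$th largest value of $f(z,\cdot)$ on the whole pool. Then $\Pr(\tau(z)>t)=\Pr(B\ge r)$. By (3) and the Cauchy–Schwarz inequality in $t$,
$$EU=E\min\{f(W),\tau(Z)\},\qquad EU^2\le\kappa Pf^2,\qquad E\big(E[U\mid\text{pool}]\big)^2\le\frac{2\kappa}mPf^2.$$
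The average $U_1$ of $U$ over $m$ groups therefore has $EU_1^2\le3(K/m)Pf^2$.

It remains to estimate the mean of $f'=(f-\tau)_+$. Exchangeability of the pool and one independent sensitive value gives $E\,Qf'^2\le r/(rm+1)\le1/m$. Let $U_2$ be the average of $\xi f'$ over $m$ new pairs of groups. Lemma 1 gives
$$E(U_1+U_2)=Pf,\qquad E(U_1+U_2)^2\le C\Big(\frac KmPf^2+\frac1{m^2}\Big).$$
This statistic uses $4m$ groups. Let $T_f$ be the average of $\lfloor K/m\rfloor\ge K/(2m)$ independent copies. Then $ET_f^2\le C(Pf^2+1/(Km))$, and (2) gives $1/(Km)\le2e\delta$. ∎

We next pass from expectations to arbitrary inferences. Let $P$ have a finitely supported prior and let $D$ be side information. Let $\theta$ be a function of $(P,D)$ with values in a finite set $\Theta$. Given $P$, the instances $W^n$ and the $g$ groups $O^g$ are independent of $D$.

We measure uncertainty by the conditional entropy $H$ and by the Gini index
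$$G(\theta\mid\cdot)=E\Big[1-\sum_k\Pr(\theta=k\mid\cdot)^2\Big].$$
The least probability of guessing $\theta$ wrongly lies between $G/2$ and $G$.

**Lemma 3.** *Let $\delta,K$ be as in Lemma 2, and let $L=2\log(l/\delta)$.*

*(a) If $g\ge CnK$, then $G(\theta\mid D,O^g)\le G(\theta\mid D,W^n)+12n\delta+e^{-n/4}$.*

*(b) If $g\ge CnKL$, then $H(\theta\mid D,O^g)\le H(\theta\mid D,W^n)+42nL\delta+e^{-n/4}\log|\Theta|$.*

*Proof.* Call $4K$ groups a batch. Let $I_W$ and $I_B$ be the expected reductions in uncertainty from one instance and from one batch. We first show that, for every finite prior,
$$I_B\ge w(I_W-\delta').\tag{4}$$
Here $(w,\delta')=(1/C_0,\,4\delta)$ for $G$, and $(w,\delta')=(1/(13C_0L),\,14L\delta)$ for $H$.

*The Gini index.* For $b:\Theta\to\{0,1\}$, put $f=E[b(\theta)\mid W]-Eb(\theta)$. One instance reduces the expected variance of $b(\theta)$ by $v=Ef(W)^2$. By Lemma 2, the predictor $Eb(\theta)+T_f/C_0$ reduces the squared error by at least $2v/C_0-(v+\delta)/C_0$. For a uniformly random $b$, the expected conditional variance of $b(\theta)$ is $G/4$. Averaging over $b$ gives (4).

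*The entropy.* Let $p_\theta$ be the density of $W$ given $\theta$, let $p$ be its unconditional density, and put $\rho=p_\theta/p$. Considering $\rho\le2$ and $\rho>2$ separately gives
$$\rho\log\rho-\rho+1\le6L\frac{(\rho-1)^2}{\rho+1}+\rho(\log\rho-L)_+.$$
With $\Delta(p,q)=\int(p-q)^2/(p+q)$, it follows that
$$I_W\le6L\,E\Delta(p_\theta,p)+E(\log\rho(W)-L)_+.\tag{5}$$

Let $M_\theta$ and $M$ be the corresponding laws of a batch. Every statistic $T$ with finite second moments satisfies
$$2\,\mathrm{KL}(M_\theta\|M)\ge\Delta(M_\theta,M)\ge2(M_\theta-M)T-(M_\theta+M)T^2.$$
Take $T=T_f/C_0$ with $f=(p_\theta-p)/(p_\theta+p)$. Lemma 2 gives $E\Delta(p_\theta,p)\le2C_0I_B+2\delta$.

For the last term of (5), let $\mu$ be the unconditional density of a random row. Write
$$\log\rho-L=\log\frac{\delta p_\theta}{l^2\mu}+\log\frac{\delta\mu}p.$$
The positive part of the second summand has mean at most $\delta$. Let $V$ be the maximum positive part of the first summand over the $l^2$ rows of a group. If the group were independent of $\theta$, we would have $Ee^V\le1+\delta$. The variational formula for relative entropy thus gives $EV\le I_B+\delta$. Each true instance is one of the rows, so the last term of (5) is at most $I_B+2\delta$. This proves (4).

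*Iteration.* Let $F(j,t)$ be the uncertainty given $D$, $j$ instances and $t$ batches. Applying (4) to the posterior gives
$$F(j,t+1)\le(1-w)F(j,t)+wF(j+1,t)+w\delta'.$$
By induction, $F(0,t)\le EF(\mathrm{Bin}(t,w),0)+tw\delta'$. Take $t=\lceil2n/w\rceil$. Then $tw\le3n$ and $\Pr(\mathrm{Bin}(t,w)<n)\le e^{-n/4}$. Both claims follow because $F(j,0)$ is nonincreasing in $j$. ∎

## V. Information Bounds of Anatomized Groups

We now construct the hard distributions, first on finite alphabets. Let
$$0<a\le17^{-4},\qquad 0\le\gamma\le a^{1-1/(2l)},\qquad M=\lceil16a^{-1/l}\rceil,\qquad \sigma\in\{\pm1\}^V.$$
These choices imply $a,\gamma\le1/M$. The distribution $P_\sigma$ is defined as follows.

- The identifying value is a color $u\in[M]$. The sensitive value is $(u',j,v)\in[M]\times[V]\times\{\pm1\}$, where $j$ and $v$ are uniform and independent of each other and of the colors.
- With probability $a$ the instance is *diagonal*: $u=u'$ is uniform, and the label is $\sigma_jv$.
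- Otherwise $(u,u')$ is a uniform pair of distinct colors. The label is then $\sigma_jv$ with probability $\gamma$. In the remaining case it is an independent fair sign, and we call the instance *blank*.

Let $P_0$ have the same attributes and independent fair labels.

**Lemma 4.** *For an anatomized group of $m\ge l$ i.i.d. instances, the relative entropy of its law under $P_\sigma$ to its law under $P_0$ is at most $Ca^{2-1/l}$.*

*Proof.* The released attributes have the same law in both cases. The relative entropy is therefore $m\log2$ minus the conditional entropy of the labels $y_1,\dots,y_m$ given those attributes.

Let $\mathcal F$ contain the whole release except $y_1$. Let it also specify which of the instances $2,\dots,m$ are not blank, and where their sensitive values stand in the shuffled list. A sign with mean $x$ has entropy at least $\log2-x^2$, and conditioning reduces entropy. By the chain rule and symmetry,
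$$\mathrm{KL}\le m\,E\big(E[y_1\mid\mathcal F]\big)^2.\tag{6}$$

Call the unspecified positions free. Let $u'(k)$ be the color at position $k$. Let $Z_k$ count the matchings of the blank instances to the free positions other than $k$ in which no instance receives its own identifying color. The posterior probability $\pi_k$ that instance 1 owns the free position $k$ is proportional to $w_kZ_k$, where
$$w_k=1\ \text{ if }u'(k)\ne u_1,\qquad w_k=\frac{a(M-1)}{1-a}\le2aM\ \text{ otherwise}.$$

Thus $E[y_1\mid\mathcal F]$ is a linear combination of the signs $\sigma_jv$ at the free positions. The coefficient is $\pi_k$ if $u'(k)=u_1$, and $\gamma\pi_k$ otherwise. These signs are fair, mutually independent, and independent of the coefficients. If $k^*$ is the true position of instance 1, it follows that
$$E\big(E[y_1\mid\mathcal F]\big)^2\le a\,E[\pi_{k^*}\mid u_1=u_1']+\gamma^2E[\pi_{k^*}\mid u_1\ne u_1'].\tag{7}$$

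We bound $\pi_{k^*}$ by switching. In terms of the true colors, put
$$\Gamma=\sum_{i\ge2\text{ blank}}\big(1-\mathbf1\{u_i=u_1'\}-\mathbf1\{u_i'=u_1\}\big).$$
Every matching counted by $Z_{k^*}$ has at least $\Gamma$ edges $(i,k)$ with $u_i\ne u_1'$ and $u'(k)\ne u_1$. Moving such an $i$ to $k^*$ gives a matching counted by $Z_k$, with $w_k=1$. The new matching determines the old one and the moved edge. Hence $\sum_{k\ne k^*}w_kZ_k\ge\Gamma Z_{k^*}$, and so
$$\pi_{k^*}\le w_{k^*}/\Gamma\qquad\text{whenever }\Gamma>0.$$

Given instance 1, $\Gamma$ is a sum of $m-1$ i.i.d. variables in $\{-1,0,1\}$ with mean
$$q=(1-a)(1-\gamma)(1-2/M)\ge1-4/M\ge3/4.$$
If $u_1\ne u_1'$, then $w_{k^*}=1$, and Chebyshev's inequality gives $\Pr(\Gamma<(m-1)/2)\le16/(m-1)$. The second conditional expectation in (7) is thus at most $C/m$.

If $u_1=u_1'$, the value $-1$ cannot occur, so $\Gamma\sim\mathrm{Bin}(m-1,q)$. We have $E[\mathbf1\{\Gamma>0\}/\Gamma]\le2/(mq)$. The first conditional expectation is thus at most $(4/M)^{m-1}+CaM/m$.

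Combining these bounds with (6) and (7) gives
$$\mathrm{KL}\le am(4/M)^{m-1}+Ca^2M+C\gamma^2.$$
Finally, $m(4/M)^{m-1}\le m4^{1-m}a^{(m-1)/l}\le a^{1-1/l}$. Each of the three terms is therefore $O(a^{2-1/l})$. ∎

The next lemma moves the construction to continuous attributes. It also removes any benefit from choosing the groups.

**Lemma 5.** *Fix a finite family of distributions on finite alphabets, a random worlds rule for $N$ instances, and $\eta>0$. The family can be encoded by distributions with densities so that:*

1. *$X$ encodes the original attributes, an independent fair sign $t$, and independent noise. The label is $t$ times the original label.*
2. *Up to total variation $\eta$, the release can be simulated from at most $N/l$ independent groups of the original distribution, each of size at least $l$. Neither the simulator nor its random choice of group sizes depends on the distribution.*

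*Proof.* Divide each coordinate into $2^k$ equal cells, and choose each instance's cells uniformly and independently. Inside the cell of the first identifying coordinate, use equal subintervals to encode the original identifying value and $t$. Encode the sensitive value in its cell in the same way. Let all remaining randomness be uniform. This gives property 1, with densities bounded independently of $k$.

Let $\Psi$ be the rule's vector of partition probabilities. Let $\Psi_k$ be its conditional expectation, under the uniform measure, given all cell indices and labels. Martingale convergence gives $\Psi_k\to\Psi$ in $L_1$. The densities are bounded, so for large $k$ replacing $\Psi$ by $\Psi_k$ changes each release by at most $\eta$. By symmetry of the uniform measure, $\Psi_k$ is again a random worlds rule.

Because of $t$, the cell indices and new labels are jointly independent of the original instances. The same then holds for the partition chosen by $\Psi_k$. Condition on that partition, the identifying cells, the new labels, and each group's multiset of sensitive cells. By Definition 3, the sensitive cells are then arranged uniformly within each group.

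The simulator draws the cells, the new labels and the partition. It requests original groups of those sizes, and sets each $t$ to the product of the new and original labels. It attaches each group's sensitive cells to the shuffled sensitive values in uniformly random order, and adds the remaining noise. This reproduces the release under $\Psi_k$. ∎

## VI. Bayesian Error Estimation on Anatomized Data

**Theorem 1.** *Let $l\ge2$.*

*(a) Let $\widehat R$ be any estimator on $n$ unprotected instances, and let $\epsilon>0$. There is an estimator $\widehat R_A$ on at most $Cl\,n^{2-1/l}$ randomly assigned instances such that, for every $P$,*
$$\Pr(|\widehat R-R^*|\le\epsilon)\ge\tfrac34\quad\Longrightarrow\quad\Pr(|\widehat R_A-R^*|\le2\epsilon)\ge\tfrac34.$$

*(b) Let $n\ge C$ and $N\le cl\,n^{2-1/l}$. For every random worlds rule on $N$ instances there is a finite family of distributions with two properties. Some estimator on $n$ unprotected instances returns $R^*$ exactly with probability at least $3/4$ on every member. Every estimator using the release misses $R^*$ by more than $1/5$, with probability above $1/4$, on some member.*

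*Proof of (a).* Fix a finite prior on the distributions that satisfy the hypothesis. Clip $\widehat R$ to $[0,1/2]$ and round it to the nearest multiple of $\epsilon$. Let $F_P$ be the resulting distribution function. Draw $U$ uniformly from $[0.4,0.6]$, and let $\theta$ be the $U$-quantile of $F_P$.

At least $3/4$ of the mass lies on the at most four grid points within $3\epsilon/2$ of $R^*$. Hence $|\theta-R^*|\le3\epsilon/2$, and $F_P$ takes at most four values in $(1/4,3/4)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, a constant number $J\ge20$ of independent runs estimates $F_P$ uniformly within $0.001$, except with probability $0.001$. The empirical $U$-quantile then differs from $\theta$ only if $U$ is within $0.001$ of one of those four values. This has probability at most $0.04$. Thus $G(\theta\mid U,W^{Jn})\le0.082$.

Apply Lemma 3(a) to $Jn$ instances with $\delta=1/(100Jn)$. It uses $O(n^{2-1/l})$ groups and leaves a Gini index of at most $0.082+0.12+e^{-5}<1/4$. The posterior mode of $\theta$ therefore has the required accuracy. The minimax argument of Section III removes the prior. ∎

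*Proof of (b).* Use Section V with $V=1$, $\gamma=0$ and $a=2/n$. Append to the identifying value a pair $(i,b)$, where $i$ is uniform on $[100N^2]$.

- For $\sigma=-1$, let $b$ be an independent fair sign. Then $R^*=(1-a)/2>2/5$.
- For $\sigma=+1$ and each function $\chi:[100N^2]\to\{\pm1\}$, let $b$ be $\chi(i)$ times the label. Then $R^*=0$.

Encode this family by Lemma 5 with $\eta=0.01$, which preserves $R^*$. One unprotected diagonal instance reveals $\sigma$, and hence $R^*$. A sample of size $n$ contains one with probability at least $1-e^{-2}>3/4$.

Now let $\chi$ be uniformly random. Except with probability $0.01$, the $N$ indices $i$ are distinct. The signs $b$ are then independent and fair in both cases. By Lemmas 4 and 5 and Pinsker's inequality, the total variation distance between the two releases is at most
$$0.03+C\sqrt{(N/l)\,a^{2-1/l}}<1/2.$$
An estimator with accuracy $1/5$ and success probability $3/4$ on every member would force this distance to be at least $1/2$. ∎

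## VII. Anatomized Classifier Convergence

Classification costs less, because candidate classifiers can be validated with Lemma 1.

**Theorem 2.** *Let $l\ge2$, $0<\epsilon\le\min\{c,1/l\}$ and $n\ge\epsilon^{-2l/(2l-1)}$. Put*
$$N_0=l\,n\,\epsilon^{-(2l-2)/(2l-1)}.$$

*(a) For every learner $\mathcal A$ on $n$ unprotected instances there is a learner $\mathcal B$ on at most $CN_0\log^8(1/\epsilon)$ randomly assigned instances with*
$$\mathcal E_P(\mathcal B)\le2\,\mathcal E_P(\mathcal A)+\epsilon\qquad\text{for every }P.$$

*(b) For every random worlds rule on $N\le cN_0$ instances, there are a finite family of distributions and a Euclidean feature map with two properties. On every member, 1-NN on $n$ mapped unprotected instances has excess error at most $\epsilon$. Every learner using the release has excess error above $5\epsilon$ on some member.*

Throughout this section, $\delta=\epsilon^{2l/(2l-1)}$. Then $n\delta\ge1$, $K=\lceil\delta/\epsilon^2\rceil$ and $N_0=l\,n\delta/\epsilon^2$.

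*Proof of (a).* Fix a finite prior. Let $\bar h_P(x)$ be the mean output of $\mathcal A$ at $x$. By (1), $\mathcal E_P(\bar h_P)=\mathcal E_P(\mathcal A)$. We first approximate $\bar h_P$ using the groups and a short advice string that depends on $P$. We then remove the advice.

Put $\Lambda=\log(1/\epsilon)$, $T=\lceil\log_2(2l/\epsilon)\rceil$ and $\alpha=1/(8T)$. Both $T$ and the quantity $L$ of Lemma 3 are $O(\Lambda)$. Let $\mu_P$ be the law of the attributes of a random row. For $k=0,\dots,T$ we construct a $[0,1]$-valued function $g_k$ with
$$\Pr\big(|\bar h_P(x)-g_k(x)|>2k\alpha\big)\le2^{-k}\qquad\text{for a fresh }x\sim\mu_P.\tag{8}$$
The function $g_k$ is determined by the history $D_k$ of groups, random choices and advice. The probability is over the prior as well. We start with $g_0=1/2$.

*Step 1: quantize the residual.* Given $g_k$, draw $\tau$ uniformly from $[2k\alpha,(2k+1)\alpha]$. Define
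$$\psi(v)=\operatorname{sign}(v)\big\lfloor(|v|-\tau)_+/\alpha\big\rfloor,\qquad e_P(x)=\psi\big(\bar h_P(x)-g_k(x)\big).$$
The function $e_P$ takes at most $17T$ values. By (8), it is nonzero with probability at most $2^{-k}$. It also satisfies
$$|\bar h_P-g_k-\alpha e_P|\le2(k+1)\alpha.\tag{9}$$
By Fano's inequality, a variable with at most $17T$ values that can be guessed with error probability at most $p$ has conditional entropy at most
$$p\log(17eT/p).\tag{10}$$

*Step 2: unprotected data predicts the residual.* Let $\zeta=c/\Lambda$, and average $J=\lceil C\Lambda^5\rceil$ independent runs of $\mathcal A$. By Hoeffding's inequality, the average is within $\alpha\zeta$ of $\bar h_P(x)$ except with probability $\zeta2^{-T}$.

Outside this exception, substituting the average for $\bar h_P$ changes $e_P(x)$ only if $|\bar h_P(x)-g_k(x)|$ is within $\alpha\zeta$ of $\tau+j\alpha$ for some $j\ge1$. This requires the event in (8). Given that event, it has probability at most $2\zeta$ over $\tau$. Thus $e_P(x)$ is guessed with error probability at most $3\zeta2^{-k}$. For a small enough constant in $\zeta$, the bound (10) is at most $2^{-k-2}$.

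*Step 3: groups predict the residual.* Take $\lambda=\lceil C2^kn\delta\Lambda^6\rceil$ points $x_i\sim\mu_P$, one from each of $\lambda$ new groups. Put $\theta_i=e_P(x_i)$ and $D=(D_k,\tau,x_1,\dots,x_\lambda)$. Step 2 gives $H(\theta\mid D,W^{Jn})\le\lambda2^{-k-2}$. By Lemma 3(b), a collection $O'$ of $O(nK\Lambda^6)$ new groups satisfies
$$H(\theta\mid D,O')\le\lambda2^{-k-2}+42JnL\delta+e^{-Jn/4}\lambda\log(17T)\le\lambda2^{-k-1}.$$
By the chain rule, some fixed index $i$ has $H(\theta_i\mid\theta_{<i},D,O')\le2^{-k-1}$. The error probability of a posterior mode is at most the conditional entropy. So the mode of $\theta_i$ errs with probability at most $2^{-k-1}$.

Take $\theta_{<i}$ as advice. Let $\hat e(x)$ be this mode, computed with $x$ in place of $x_i$. Given $P$, the point $x_i$ has law $\mu_P$ and is independent of the other conditioning variables. Hence $\Pr(\hat e(x)\ne e_P(x))\le2^{-k-1}$ for a fresh $x$. Let $g_{k+1}$ be $g_k+\alpha\hat e$ clipped to $[0,1]$. Then (9) proves (8) for $k+1$.

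By (10), the advice in one round has entropy $O(\lambda2^{-k}\Lambda)$. The complete advice $A$ therefore has entropy at most $H_0=Cn\delta\Lambda^8$. The points $x_i$ use $O(2^Tn\delta\Lambda^6)=O(l\epsilon\,nK\Lambda^6)$ groups in total. Since $l\epsilon\le1$, all rounds together use $O(nK\Lambda^7)$ groups.

*Step 4: remove the advice.* Let $h_A$ be $2g_T-1/2$ clipped to $[0,1]$. Wherever $|g_T-\bar h_P|\le1/4$, we have $h_A\le2\bar h_P$ and $1-h_A\le2(1-\bar h_P)$. The law of $X$ is at most $l\mu_P$, and $l2^{-T}\le\epsilon/2$. So (1) and (8) give
$$E\,\mathcal E_P(h_A)\le2E\,\mathcal E_P(\mathcal A)+\epsilon/2.$$

For every possible advice string $j$, the learner can compute the corresponding classifier $h_j$, choosing undefined modes arbitrarily. Let $R_j$ be its error and $q_j=\Pr(A=j)$. Estimate $R_j$ by $\widehat R_j$, the average of Lemma 1's statistic over $m$ new pairs of groups. Choose $\hat j$ to minimize $\widehat R_j+t^{-1}\log(1/q_j)$, where $0<t\le cm$. Then
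$$R_{\hat j}\le\widehat R_A+\frac1t\log\frac1{q_A}+\frac1t\log\sum_jq_je^{t(R_j-\widehat R_j)}.$$
Lemma 1 and Jensen's inequality give $ER_{\hat j}\le ER_A+H_0/t+Ct/m$. With $t=\sqrt{H_0m}$ and $m=\lceil CH_0/\epsilon^2\rceil=O(nK\Lambda^8)$, the added error is at most $\epsilon/2$. The minimax argument of Section III removes the prior. ∎

*Proof of (b).* Use Section V with
$$\gamma=20\epsilon,\qquad a=\gamma^{2l/(2l-1)},\qquad V=\lfloor na/16\rfloor.$$
Since $na\ge20n\delta\ge20$, we have $V\ge na/32$. Append an independent uniform index $i\in[200n]$ to the identifying value. Encode the family $\{P_\sigma\}$ by Lemma 5 with $\eta=0.01$. The Bayes label is $t\sigma_jv$. The quantity $|E(Y\mid X)|$ equals $1$ on diagonal instances and $\gamma$ elsewhere.

With orthonormal vectors $e_{(j,v,t)}$ and $e_i'$, define the feature map
$$\Phi(X)=2e_{(j,v,t)}+\mathbf1\{u\ne u'\}\,e_i'.$$
Suppose some diagonal training instance shares $(j,v,t)$ with the test point, and no training instance shares its index $i$. Then every nearest neighbor is such a diagonal instance, and it carries the Bayes label. For each test point, these conditions fail with probability at most $e^{-na/(4V)}+1/200\le1/40$. By (1), 1-NN has excess error at most $(a+\gamma)/40\le\epsilon$.

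Now let $\sigma$ be uniform, and let $O$ be the simulated release of Lemma 5. Lemma 4 gives
$$\sum_jI(\sigma_j;O)\le I(\sigma;O)\le C(N/l)\gamma^2\le V/50$$
when the constant in $N\le cN_0$ is small enough. Guessing a fair sign with error probability $p$ requires information at least $2(1/2-p)^2$. Hence any guesses of the $\sigma_j$ have average error probability at least $0.4$.

A classifier yields such guesses: evaluate it at a random non-diagonal point with index $j$, and multiply the prediction by $tv$. The law of that point does not depend on $\sigma$. Therefore every learner using the true release has average excess error at least $\gamma(1-a)(0.4-\eta)>5\epsilon$. ∎

Table I collects the results.

**Table I. Worst-case number of anatomized instances needed to replace $n$ unprotected instances**

| Task | General $l$ | $l=2$ | $l=3$ | Tight up to |
|---|---|---|---|---|
| Bayesian error estimation | $l\,n^{2-1/l}$ | $n^{3/2}$ | $n^{5/3}$ | absolute constants |
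| Classification | $l\,n\,\epsilon^{-(2l-2)/(2l-1)}$ | $n\epsilon^{-2/3}$ | $n\epsilon^{-4/5}$ | $O(\log^8(1/\epsilon))$ |

## VIII. Conclusion

The claim of [1] that a larger anatomized training set can stand in for an unprotected one holds for every learner and every Bayesian error estimator, in the sense of Theorems 1 and 2. The required enlargement is polynomial even for $l=2$, and we have determined its exponents for every $l$. Among random worlds rules fixed before the task is known, random assignment attains the best possible exponents.

The lower bounds are worst-case statements, so a particular smooth family may cost less. The upper bounds concern sample size and do not give efficient algorithms. With a discrete sensitive attribute, random groups need not be $l$-diverse, and that case needs a separate analysis. It remains open whether the logarithmic factor in Theorem 2 can be removed.
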